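\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\smin}{s_{\min}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{\bf Critical Dimensions for Identifying Cointegration\\ under a Gaussian Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Robinson and Yao identify cointegration among $p$ series of length $n$ by eigenanalysis when $p=o(n^{1/2-\tau})$. They assume that the trends are driven by independent components whose partial sums lie within $n^{\tau}$ of Gaussian random walks. We determine how far this range extends for unit-root trends, under mild normalizations. Their estimator of the cointegration space has critical exponent exactly $\kappa=\min\{1-2\tau,\,2(1-\tau)/3\}$. For $\tau\ge1/4$ this is twice the known exponent, and no estimator of the space or the rank has a larger one. If the cointegrating errors may depend on the trends, $\kappa$ is the critical exponent for rank estimation by any method, for every $\tau$. If the driving components need not be independent, $p=o(n^{1/2-\tau})$ cannot be improved by any method, and the minimax error in the rank has order $p^2n^{2\tau-1}$ for $n^{1/2-\tau}\le p\le n^{1-2\tau}/\log n$.
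\end{abstract}

\begin{quote}
\noindent{\sc Keywords}: Cointegration rank, Eigenanalysis, Minimax lower bound, Smallest eigenvalue, Strong approximation.
\end{quote}

\section{Introduction}

Stationary combinations of integrated series have bounded sample variance, while other fixed combinations do not. Zhang, Robinson and Yao (2019), henceforth ZRY, turn this observation into a model-free estimator of the cointegration space. With many series the observation needs care, because a combination of trends chosen from the data can also have small variance. ZRY control this effect by a Gaussian approximation. Each latent partial sum process is assumed to be within $n^\tau$ of a Gaussian random walk in root mean square, and the dimension is restricted to $p=o(n^{1/2-\tau})$. We ask what range of $p$ this assumption really supports.

Larger dimensions have been reached under more specific assumptions. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) study cointegration tests with $p$ proportional to $n$ in vector autoregressions with independent innovations. Gao and Tsay (2021) let $p$ grow as fast as $n$, with a fixed number of unit roots. When the number of trends grows, the key quantity is the smallest eigenvalue of their sample covariance matrix. Smeekes and Wijler (2021) bound it for dimensions below $n^{1/2}$. Mei and Shi (2024) bound its sparse version by reducing to a Wishart matrix of low-frequency coefficients, a device that we also use. For non-Gaussian innovations they transfer the bound by strong approximation, with sparsity below $n^{1/4}$. On the negative side, M\"uller (2008) shows that $I(0)$ and $I(1)$ series cannot be told apart consistently if they are defined by weak convergence alone. We know of no corresponding results for a growing dimension and a given approximation rate.

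Three assumptions of ZRY matter here: the Gaussian approximation (GA), independence among the components driving the trends (IN), and independence between trends and cointegrating errors (EX). Section 3 states them, together with some normalizations that we add. Call $c^*$ the \emph{critical exponent} of a problem if, with $p\asymp n^c$, consistency holds for $c<c^*$ and fails for $c^*<c<1$. Put
\[
\kappa=\min\{1-2\tau,\ 2(1-\tau)/3\},
\]
where the first term is the smaller one when $\tau>1/4$. For $I(1)$ trends we prove the following.

\begin{center}
\begin{tabular}{lll}
\hline
Assumptions & Problem & Critical exponent\\
\hline
GA & rank or space, any estimator & $1/2-\tau$\\
GA, IN, EX & space, the estimator of ZRY & $\kappa$\\
GA, IN, EX, $\tau\ge1/4$ & rank or space, any estimator & $\kappa$\\
GA, IN & rank, any estimator & $\kappa$\\
GA, IN, bounded rank & rank, any estimator & $\min\{1-2\tau,\,3/4-\tau\}$\\
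\hline
\end{tabular}
\end{center}

The first line shows that the range of ZRY is exactly what the approximation delivers by itself. It rests on a coupling: $p$ independent random walks lie within $O(n^{1/2}/p)$ per coordinate of a randomly rotated system with only $p-1$ trends. To go further, the approximation errors cannot be treated as a small perturbation, since their matrix norm may exceed the smallest singular value of the trends. We instead sort the series by the accuracy of their approximation and examine each group on its own band of frequencies. The resulting eigenvalue bound is attained when one series happens to be unusually smooth. This is the source of the exponent $2(1-\tau)/3$.

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Appendix.

\section{Methods}

\subsection{Setting}

We observe the $p$-vectors
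\begin{equation}\label{model}
y_t=A_1x_{t1}+A_2x_{t2},\qquad x_{t1}=B(e_1+\cdots+e_t),\qquad t=1,\dots,n.
\end{equation}
The matrix $A=(A_1,A_2)$ is orthogonal and unknown. The cointegration rank $r$ is the number of columns of $A_2$, and these columns span the cointegration space. The matrix $B$ is $(p-r)\times m$. The process $(e_t',x_{t2}')'$ has mean zero and is $I(0)$, that is, weakly stationary with spectral density finite and positive definite at frequency zero.

A \emph{model} is a sequence of such specifications indexed by $n$. Throughout, $p\to\infty$, $p=o(n)$, and $\tau\in(0,1/2)$ is fixed. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\smin(F)=\min_{|v|=1}|Fv|$.

\subsection{Estimation}

For a fixed integer $j_0\ge0$, let
\[
\wh\Sigma_j=\frac1n\sum_{t=1}^{n-j}(y_{t+j}-\bar y)(y_t-\bar y)',\qquad
\wh W=\sum_{j=0}^{j_0}\wh\Sigma_j\wh\Sigma_j'.
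\]
The estimator $\wh A_2$ of ZRY consists of orthonormal eigenvectors for the $r$ smallest eigenvalues of $\wh W$. They take $j_0\ge1$. The case $j_0=0$ is principal components, and we denote it by $\wt A_2$. In statements about the space, $r$ is known and $1\le r<p$. The error of an estimator $\check A_2$ with orthonormal columns is
\[
D(\check A_2)=\{1-r^{-1}\tr(\check A_2\check A_2'A_2A_2')\}^{1/2}=r^{-1/2}\|A_1'\check A_2\|_F .
\]
We estimate the rank by the number $\wt r$ of eigenvalues of $\wh\Sigma_0$ that do not exceed a threshold $\omega_n$.

\section{Asymptotic Properties}

\noindent{\bf Condition GA.} For a constant $M\ge1$ the following hold.
\begin{itemize}
\item[(i)] There are independent $N(0,1)$ variables $\nu_t^i$, $i\le m$, $t\le n$, such that the components of $e_t$ satisfy
\begin{equation}\label{GA}
\max_{i\le m}\max_{t\le n}\E\Big\{\sum_{s=1}^t(e_s^i-\nu_s^i)\Big\}^2\le Mn^{2\tau}.
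\end{equation}
\item[(ii)] At each fixed lag, the sample and population autocovariance matrices of $x_{t2}$ differ by $o_p(1)$ in operator norm.
\item[(iii)] Each component $u_t$ of $x_{t2}$ satisfies $\sum_{s,t\le n}|\E u_su_t|\le Mn^{1+2\tau}$.
\item[(iv)] $m\le Mp$, \ $M^{-1}I\le BB'\le MI$, \ $\var(e_t^i)\le M$ \ and \ $\|\var(x_{t2})\|\le M$.
\end{itemize}

\noindent{\bf Condition IN.} The sequences $\{e_t^1\},\dots,\{e_t^m\}$ are independent.

\medskip
\noindent{\bf Condition EX.} The sequences $\{e_t\}$ and $\{x_{t2}\}$ are independent.

\medskip
After rescaling the components of $e_t$, GA(i)--(iii), IN and EX make up Condition 2 of ZRY, which also bounds $\|B\|$. The rest of GA(iv) is our addition. All the counterexamples below satisfy it, with $M$ an absolute constant.

\subsection{When only the approximation is assumed}

\begin{theorem}\label{t1}
Let $\Delta_n=p^2n^{2\tau-1}$.
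\begin{itemize}
\item[(i)] Assume GA, and let $\omega_n\to\infty$ with $\omega_n=o(n/p)$. Then $\wt r-r=O_p(\Delta_n)$. If $p=o(n^{1/2-\tau})$, then $P(\wt r=r)\to1$ and $D(\wt A_2)=o_p(1)$.
\item[(ii)] Let $n^{1/2-\tau}\le p\le n^{1-2\tau}/\log n$ and $s=\lfloor\Delta_n\rfloor$. For every estimator $\check r$ there is a model with
\[
\liminf P(|\check r-r|\ge s/2)\ge1/2 .
\]
For every estimator $\check A_2$ there is a model with $r=s$ and $\liminf P\{D(\check A_2)^2\ge1/2\}\ge1/2$. These models satisfy GA and EX, and distinct components of $e_t$ are uncorrelated at all lags.
\end{itemize}
\end{theorem}

\subsection{When the driving components are independent}

Put
\[
\lambda_n=\min\{n/p,\ n^{2-2\tau}/p^3\}.
\]

\begin{theorem}\label{t2}
Assume GA and IN, and let $p=o(n^{1-2\tau}/\log^6n)$. The smallest eigenvalue $\wh\lambda$ of the sample covariance matrix of $x_{t1}$ satisfies $1/\wh\lambda=O_p(1/\lambda_n)$. If also $p=o(n^{2(1-\tau)/3})$, then $\lambda_n\to\infty$ and the following hold.
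\begin{itemize}
\item[(i)] $D(\wt A_2)=O_p(\lambda_n^{-1/2})$, and $P(\wt r=r)\to1$ whenever $\omega_n\to\infty$ and $\omega_n=o(\lambda_n)$.
\item[(ii)] Under EX, $D(\wh A_2)=O_p(\lambda_n^{-1/2})$ for every fixed $j_0$.
\end{itemize}
\end{theorem}

For $\tau<1/4$ the second restriction on $p$ implies the first, so no logarithm is lost. The next two theorems show that both restrictions are needed.

\begin{theorem}\label{t3}
Let $p\ge n^{1-2\tau}/\log n$. For every estimator $\check r$ there is a model with $\liminf P(\check r\ne r)\ge1/(2e)$. For every estimator $\check A_2$ there is a model with $r=1$ and $\liminf P\{D(\check A_2)^2\ge1/2\}\ge1/(2e)$. These models satisfy GA, IN and EX, and have $r\le1$.
\end{theorem}

\begin{theorem}\label{t4}
Let $\tau<1/4$ and $p/n^{2(1-\tau)/3}\to\infty$.
\begin{itemize}
\item[(i)] There is a model satisfying GA, IN and EX in which $D(\wh A_2)\to1$ in probability for every fixed $j_0\ge0$. In this model $r=1$, the errors $x_{t2}$ are independent $N(0,1)$, and $e_t$ is white noise with identity covariance.
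\item[(ii)] For every estimator $\check r$ there is a model satisfying GA and IN with $\liminf P(\check r\ne r)\ge1/(2e)$. In this model $e_t$ and $x_{t2}$ are uncorrelated at all lags.
\end{itemize}
\end{theorem}

\begin{remark}\label{r1}
The two terms in $\lambda_n$ are equal at $p=n^{1/2-\tau}$. The first is the order for Gaussian random walks. The second is also sharp. If $p/n^{1/2-\tau}\to\infty$ and $p=o(n^{1-2\tau})$, there is a model satisfying all three conditions in which $\wh\lambda=O_p(\lambda_n)$ on an event whose probability tends to $1-1/e$; see Section \ref{smooth}.
\end{remark}

\begin{remark}
The counterexamples have regimes that last for the whole sample, and some use rare large values to obtain weak stationarity. In Theorems \ref{t4}(ii) and \ref{t5}(ii), one cointegrating error has variance tending to zero. Condition 2 of ZRY allows these features. The lower bounds do not apply to narrower classes, such as Gaussian autoregressions with fixed short-run dynamics.
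\end{remark}

\subsection{When the cointegration rank is bounded}

The rank grows in the models of Theorem \ref{t4}(ii). If it is bounded, discarding high frequencies extends the range of $p$. Let $Y$ be the $n\times p$ data matrix and
\begin{equation}\label{phi}
\phi_j(t)=-(2/n)^{1/2}\cos\{\pi j(t-\tfrac12)/n\},\qquad \Phi=(\phi_1,\dots,\phi_K),\qquad K=\rho^2\lfloor Mp\rfloor .
\end{equation}
Here $\rho$ is an absolute constant. We take $\rho=10^4$ and make no attempt to optimize it.

\begin{theorem}\label{t5}
Let $\tau<1/4$.
\begin{itemize}
\item[(i)] Assume GA, IN, $r=O(1)$ and $p=o(n^{3/4-\tau})$. Then $\mu_n=n^{1-2\tau}\lambda_n/p\to\infty$. Compute $\wt r$ and $\wt A_2$ from $Y'\Phi\Phi'Y/(pn^{2\tau})$ in place of $\wh\Sigma_0$, with $\omega_n\to\infty$ and $\omega_n=o(\mu_n)$. Then $P(\wt r=r)\to1$ and $D(\wt A_2)=O_p(\mu_n^{-1/2})$.
\item[(ii)] If $p\ge n^{3/4-\tau}$, the conclusion of Theorem \ref{t4}(ii) holds with $r\le1$.
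\end{itemize}
\end{theorem}

Thus for bounded rank and $\tau<1/4$, low-frequency eigenanalysis, in the spirit of Chen and Hurvich (2006), has a strictly larger critical exponent than eigenanalysis of $\wh W$.

\section{Conclusions}

For unit-root trends, the approximation \eqref{GA} alone supports dimensions up to $n^{1/2-\tau}$. Independence extends the range of eigenanalysis to the exponent $\kappa$ and no further.

Some questions are left open. For $\tau\ge1/4$, Theorem \ref{t3} shows that a logarithmic factor is necessary, but we do not determine its power. For $\tau<1/4$ under all three conditions, we find the exponent of $\wh A_2$ but not the best exponent over all estimators. That exponent is at most $1-2\tau$ and at least $2(1-\tau)/3$, or at least $3/4-\tau$ for bounded rank. Our consistency results do not cover higher integration orders, or the autocorrelation rule by which ZRY select the rank.

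\section{Appendix: Technical proofs}

\subsection{Preliminaries}

The letters $c,C$ denote positive constants depending at most on $M,\tau,j_0$. ``W.h.p.'' means with probability tending to one. A \emph{standard Gaussian} matrix has independent $N(0,1)$ entries, and a \emph{Haar} matrix is uniform on the orthogonal group. We use four known results.

\begin{itemize}
\item[(F1)] If $G$ is an $a\times b$ standard Gaussian matrix and $t>0$, each of the events $\|G\|>\sqrt a+\sqrt b+t$ and $\smin(G)<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13).
\item[(F2)] If $\xi_i\in\mathbb R^a$ are independent and $|\xi_i|^2\le R$, then $\E\|\sum\xi_i\xi_i'\|\le2\|\sum\E\xi_i\xi_i'\|+R\log a$ (Tropp 2015, Theorem 5.1.1).
\item[(F3)] Any law $\gamma'$ on $\mathbb R^n$ can be coupled with $\gamma=N(0,I)$ at mean squared distance at most $2\,\mathrm{KL}(\gamma'\|\gamma)$ (Talagrand 1996). This is at most $2\chi^2(\gamma'\|\gamma)$.
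\item[(F4)] (Bartlett decomposition.) Let the $a\times b$ matrix $T$ have independent entries, $N(0,1)$ below the diagonal and zero above it, with $T_{jj}\sim\chi_{b-j+1}$. If $O$ is an independent Haar matrix, then $TO'$ is standard Gaussian.
\end{itemize}

Let $S$ be the $n\times n$ lower triangular matrix of ones. We need two bases adapted to $S$. The first is the cosine transform, as in M\"uller and Watson (2008). The vectors $\phi_1,\dots,\phi_{n-1}$ in \eqref{phi} form an orthonormal basis of the vectors with sum zero. For $j<n$ put
\[
\psi_j(t)=(2/n)^{1/2}\sin\{\pi j(t-1)/n\},\qquad s_j=\frac1{2\sin(\pi j/2n)}\in\Big[\frac n{\pi j},\frac n{2j}\Big],
\]
and let $\psi_n=(1,0,\dots,0)'$. Then $\Psi=(\psi_1,\dots,\psi_n)$ is orthogonal. For $j<n$ we have $S'\phi_j=s_j\psi_j$ and $(S\psi_j)(t)=s_j\{\phi_j(t)-\phi_j(1)\}$.

The second basis comes from the singular value decomposition $S=\sum_j\sigma_j\wt\phi_j\wt\psi_j'$, in which
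\[
\sigma_j=\frac1{2\sin\{(2j-1)\pi/(4n+2)\}}\le\frac{Cn}j,\qquad
\wt\phi_j(t)=\frac2{\sqrt{2n+1}}\sin\frac{(2j-1)\pi t}{2n+1}.
\]
Write $\wt\Psi=(\wt\psi_1,\dots,\wt\psi_n)$.

\subsection{Proofs of the consistency results}

The estimators are equivariant under rotations, so take $A=I$ and $Y=(X,U)$, where $X$ and $U$ have rows $x_{t1}'$ and $x_{t2}'$. A subscript $c$ denotes centring of columns. By GA(ii) and (iv), $\|U_c\|^2=O_p(n)$.

By GA(iii) and stationarity, the absolute autocovariances of a column of $U$, summed over lags $|h|\le n/2$, total at most $2Mn^{2\tau}$. Splitting the sample into two halves therefore gives
\begin{equation}\label{noise}
\|\E uu'\|\le4Mn^{2\tau}\quad\text{for each column $u$ of $U$.}
\end{equation}

We may assume $m=\lfloor Mp\rfloor$, by appending independent Gaussian components to $e_t$ and zero columns to $B$. Define $n\times m$ matrices by $Z_{ji}=\psi_j'e^i$, $G_{ji}=\psi_j'\nu^i$ and $H=Z-G$. Then $G$ is standard Gaussian. A superscript $[k]$ selects the first $k$ rows of a matrix, and a subscript selects columns. Put
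\[
\eta_i=\sum_{j<n}H_{ji}^2/j^2,\qquad \epsilon=\pi^2Mmn^{2\tau-1}.
\]
Since $\sum_{j<n}s_j^2H_{ji}^2\le|S(e^i-\nu^i)|^2$, \eqref{GA} gives
\begin{equation}\label{eta}
\E\sum_i\eta_i\le\epsilon,\qquad |H_i^{[k]}|^2\le k^2\eta_i\quad(k<n).
\end{equation}
Also, for every vector $b$,
\begin{equation}\label{low}
|X_cb|\ge|\Phi'Xb|\ge\frac n{\pi K}|Z^{[K]}B'b| .
\end{equation}

\begin{lemma}\label{lin}
Let $F=(F_1,F_2)$, where $F_2$ has $r$ columns. Put $a=\smin(F_1)$ and $b=\|F_2\|$, and suppose $a>0$. The $r$ smallest eigenvalues of $F'F$ are at most $b^2$, and the others are at least $a^2$. Every unit vector $v=(v_1',v_2')'$ in the span of the eigenvectors for the $r$ smallest eigenvalues has $|v_1|\le2b/a$.
\end{lemma}

\begin{proof}
The eigenvalue bounds follow from the Courant--Fischer theorem. Then $a|v_1|\le|Fv|+|F_2v_2|\le2b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(i)]
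W.h.p.\ $\|U_c\|^2\le n\omega_n$, so that $\wt r\ge r$. The eigenspace of the $\wt r$ smallest eigenvalues then contains a subspace of dimension $\wt r-r$ consisting of vectors $(b',0)'$. For these, $|X_cb|^2\le n\omega_n|b|^2$. Since $K\omega_n/n\to0$, \eqref{low} shows that $v=B'b$ satisfies $|Z^{[K]}v|\le\sqrt K|v|/4$ for large $n$.

By (F1), $\smin(G^{[K]})\ge\sqrt K/2$ w.h.p. Hence $|H^{[K]}v|\ge\sqrt K|v|/4$ on a subspace of dimension $\wt r-r$, and
\[
\wt r-r\le\frac{16}K\|H^{[K]}\|_F^2\le16K\sum_i\eta_i=O_p(\Delta_n).
\]
If $\Delta_n\to0$, the same estimate gives $\smin(Z^{[K]})\ge\sqrt K/4$ w.h.p. Then \eqref{low} and Lemma \ref{lin} give $D(\wt A_2)^2=O_p(p/n)$.
\end{proof}

The next lemma is the step that passes beyond $n^{1/2-\tau}$.

\begin{lemma}\label{key}
Assume GA, IN and $\epsilon\log^6n\to0$. Then $\smin(Z^{[K]})^{-2}=O_p(\epsilon+1/m)$.
\end{lemma}

\begin{proof}
By IN we may replace the coupling in \eqref{GA} by the product of its $m$ marginal couplings. The pairs $(G_i,H_i)$ are then independent. Fix $\alpha\in(0,1)$. The event $\Omega=\{\sum\eta_i\le\epsilon/\alpha\}$ has probability at least $1-\alpha$. Set
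\[
K_0=\min\{\rho m,\lfloor\alpha/(200\epsilon)\rfloor\},\qquad K_l=\rho^lK_0,
\]
and let $\ell$ be the first index with $K_\ell\ge\rho m$. Then $K_0\to\infty$, $K_\ell\le K$ and $\ell=O(\log n)$. We abbreviate the superscript $[K_l]$ to $(l)$.

Let the level $h(i)$ of column $i$ be the largest $l\in\{1,\dots,\ell\}$ with $K_l\eta_i\le\sqrt\epsilon$, or $0$ if there is none. Put $I_l=\{i:h(i)=l\}$ and $J_l=\{i:h(i)<l\}$. If $h(i)\le l<\ell$, then $\eta_i>\sqrt\epsilon/K_{l+1}$. So on $\Omega$,
\begin{equation}\label{count}
|J_l|+|I_l|\le N_l:=\rho\sqrt\epsilon\,K_l/\alpha\qquad(l<\ell).
\end{equation}
Define $N_\ell$ by the same formula. Note that $N_l\log^3n=o(K_l)$ uniformly in $l$.

\emph{Step 1: the approximation errors.} For $1\le l\le\ell$, let $\Xi_l$ have the independent columns
\[
\xi_i=K_{h(i)}^{-1/2}H_i^{(l)}\,1\{h(i)\ge l\}.
\]
By \eqref{eta}, $|\xi_i|^2\le\min(\sqrt\epsilon,K_l\eta_i)$. Thus $\sum\E\xi_i\xi_i'$ has trace at most $K_l\epsilon$, and at most $K_l/4$ of its eigenvalues exceed $4\epsilon$. Let $Q_l$ be the nonrandom projection onto the remaining eigenvectors. By (F2), $\E\|Q_l\Xi_l\|^2\le8\epsilon+\sqrt\epsilon\log n$. Since $\sqrt\epsilon\log^3n\to0$, Markov's inequality and a union bound give, w.h.p.,
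\begin{equation}\label{s1}
\|Q_l\Xi_l\|^2\le\frac1{100(\ell+1)}\qquad(1\le l\le\ell).
\end{equation}
Put $Q_0=I$.

\emph{Step 2: the Gaussian part at its own level.} The sets $I_l$ may depend on $G$, so we take a union bound over their possible values. For $l<\ell$ consider all disjoint pairs $(J,I)$ with $|J|+|I|\le N_l$. For $l=\ell$ consider all $J$ with $|J|\le N_\ell$, with $I$ the complement of $J$. In each case there are at most $(2m+1)^{N_l}=e^{o(K_l)}$ pairs, and $|I|\le K_l/\rho$ for large $n$.

Let $\Pi_{l,J}$ project onto the vectors in the range of $Q_l$ that are orthogonal to the columns of $Z_J^{(l)}$. It has rank at least $3K_l/4-N_l$ and is independent of $G_I$. By (F1) with $t=\sqrt{K_l}/4$, we have $\smin(\Pi_{l,J}G_I^{(l)})\ge\sqrt{K_l}/2$ except with probability $e^{-K_l/32}$. Summing over pairs and over $l$ shows that, on $\Omega$ and outside an event of probability $o(1)$,
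\begin{equation}\label{s2}
\smin(\Pi_{l,J_l}G_{I_l}^{(l)})\ge\sqrt{K_l}/2\qquad\text{whenever }I_l\ne\emptyset .
\end{equation}

\emph{Step 3: the Gaussian part at higher levels.} Apply (F1) with $t=\sqrt{K_l}+2(|I|\log m)^{1/2}$ and sum over all nonempty $I$. Apply it also to $G^{(l)}$ with $t=\sqrt{K_l}$. W.h.p., for all $l$ and $I$,
\[
\|G_I^{(l)}\|\le2\sqrt{K_l}+\min\{3(|I|\log m)^{1/2},\sqrt m\}.
\]
Use \eqref{count} for $h<\ell$, and $m\le K_\ell/\rho$ for $h=\ell$. On $\Omega$ we obtain, for large $n$,
\begin{equation}\label{s3}
\sum_{h>l}\frac{\|G_{I_h}^{(l)}\|}{\sqrt{K_h}}
\le\frac2{\sqrt\rho-1}+3\ell\Big(\frac{\rho\sqrt\epsilon\log m}\alpha\Big)^{1/2}+\frac1{\sqrt\rho}\le\frac1{10}.
\end{equation}

\emph{Step 4: choice of the band.} Suppose that $\Omega$ and \eqref{s1}--\eqref{s3} hold. Given $v\ne0$, choose $l$ to maximize $K_l|v_{I_l}|^2$, and call the maximum $a$. Then $|v|^2\le2a/K_0$. We claim that
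\[
\Big|Q_l\sum_{h(i)\ge l}v_iH_i^{(l)}\Big|^2\le a/100 .
\]
For $l\ge1$ this follows from \eqref{s1}, because $\sum_iK_{h(i)}v_i^2\le(\ell+1)a$. For $l=0$ the left side is at most $K_0^2(\epsilon/\alpha)|v|^2\le2aK_0\epsilon/\alpha\le a/100$.

The projection $\Pi_{l,J_l}$ annihilates the columns of level below $l$, and $\Pi_{l,J_l}=\Pi_{l,J_l}Q_l$. By \eqref{s2}, \eqref{s3} and the claim,
\[
|Z^{[K]}v|\ge|\Pi_{l,J_l}Z^{(l)}v|\ge\sqrt a\,\Big(\frac12-\frac1{10}-\frac1{10}\Big)\ge\frac{\sqrt a}4 .
\]
Thus $\smin(Z^{[K]})^2\ge K_0/32$ with probability at least $1-\alpha-o(1)$. As $\alpha$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Lemma \ref{key} and \eqref{low} give
\begin{equation}\label{sig}
\smin(X_c)^{-2}\le\smin(\Phi'X)^{-2}=O_p\{(p/n)^2(\epsilon+1/p)\}=O_p\{1/(n\lambda_n)\}.
\end{equation}
This is the eigenvalue bound. Part (i) follows from Lemma \ref{lin} with $F=Y_c/\sqrt n$.

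For (ii), let $N$ be the matrix that shifts rows down by one and inserts a zero first row. Then $\wh\Sigma_j=n^{-1}Y_c'N^jY_c$. With $X_c^+$ the Moore--Penrose inverse, put
\[
V=\begin{pmatrix}-X_c^+U_c\\ I_r\end{pmatrix},\qquad \wh U=Y_cV .
\]
Then $X_c'\wh U=0$, and $\wh U=PU$ for a projection $P$ depending only on $X$. Hence $(N^jX_c)'\wh U=F_j'PU$, where $F_j=(N^j-I)X_c$.

The rows of $(I-N)X_c$ are $(x_{11}-\bar x_1)'$ and the increments $(Be_t)'$, $t\ge2$. So $\E\|F_j\|_F^2\le j^2\E\|(I-N)X_c\|_F^2\le Cnp$. By EX and \eqref{noise},
\[
n^{-2}\E\|(N^jX_c)'\wh U\|_F^2\le Crpn^{2\tau-1}=o(r).
\]
Also $n^{-2}\|(N^jU_c)'\wh U\|_F^2\le rn^{-2}\|U_c\|^4=O_p(r)$. Therefore $\tr(V'\wh WV)=O_p(r)$.

Since $V'V\ge I$, Ky Fan's minimum principle gives $\tr(\wh A_2'\wh W\wh A_2)=O_p(r)$. For a unit vector $a$ we have $a'\wh\Sigma_0a\le(a'\wh Wa)^{1/2}$, so the Cauchy--Schwarz inequality gives $\|Y_c\wh A_2\|_F^2=O_p(nr)$. Finally,
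\[
\smin(X_c)\|A_1'\wh A_2\|_F\le\|Y_c\wh A_2\|_F+\sqrt r\,\|U_c\|=O_p(\sqrt{nr}),
\]
and \eqref{sig} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}(i)]
Here $\mu_n=\min(n^{2-2\tau}/p^2,\,n^{3-4\tau}/p^4)\to\infty$. Since $3/4-\tau<1-2\tau$, \eqref{sig} applies. By \eqref{noise}, $\|\Phi'U\|_F^2=O_p(pn^{2\tau})$. Apply Lemma \ref{lin} to $F=\Phi'Y/(pn^{2\tau})^{1/2}$.
\end{proof}

\subsection{Proofs of Theorems \ref{t1}(ii) and \ref{t3}}

In the lower bounds for arbitrary estimators we give $A$ a Haar prior, independent of the latent series. A bound on the average error probability then holds for some fixed $A$, for each $n$. We use two reductions.

\begin{itemize}
\item[(R1)] Take two models whose ranks differ by $s$. Suppose that each has an event of probability tending to $w$, and that the laws of $Y$ given these events differ by $o(1)$ in total variation. Then the two probabilities of $|\check r-r|\ge s/2$ sum to at least $w-o(1)$. Choosing the worse model for each $n$ gives probability at least $w/2-o(1)$.
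\item[(R2)] Suppose that, given an event of probability tending to $w$, $Y=(X^*,U^*,U)R'$. Here $R$ is an independent Haar matrix whose last $r$ columns are $A_2$, and $(X^*,U^*,U)$ has the law of $(X^*,U,U^*)$. Then the errors of an estimator relative to the last two blocks of $R$ have the same law. The blocks are orthogonal, so the squared errors sum to at least one. Hence $P\{D(\check A_2)^2\ge1/2\}\ge w/2-o(1)$.
\end{itemize}

Call $\{u_t\}$ \emph{anchored noise} if it is obtained from an independent $N(0,I)$ sequence by multiplying $u_0$ by $\sqrt n\,\beta$, where $\beta$ is an independent Bernoulli$(1/n)$ variable. It is white noise with identity covariance, and $u_0=0$ w.h.p.

\begin{lemma}\label{couple}
Let $1\le s\le p/2$, $s\log p\le2p$ and $p\le n$. Put $q=p-s$ and $b=(p/q)^{1/2}$. An $n\times q$ standard Gaussian matrix $\Xi$ and an independent $p\times p$ Haar matrix $O$ can be defined jointly with an $n\times p$ standard Gaussian matrix $V$, so that every entry of $S\{V-(b\,\Xi,0)O'\}$ has mean square at most $Csn/p^2$.
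\end{lemma}

\begin{proof}
Let $T$ be the $n\times p$ matrix in (F4), and put $d_j=p-j+1$. Form $\wt T$ from the first $q$ columns of $T$ by multiplying $T_{jj}$ by $\beta_j^{1/2}$, where the $\beta_j\sim\mathrm{Beta}\{(d_j-s)/2,\,s/2\}$ are independent of each other and of $T$. Then $\wt T_{jj}\sim\chi_{q-j+1}$. With independent Haar matrices $O_1,O_2$ of sizes $p,q$, set
\[
V=\wt\Psi TO_1',\qquad \Xi=\wt\Psi\wt TO_2',\qquad O=O_1\diag(O_2',I_s).
\]
These have the required laws, and $V-(b\,\Xi,0)O'=\wt\Psi\{T-(b\wt T,0)\}O_1'$.

Let $\delta_j$ be row $j$ of $T-(b\wt T,0)$. Its subdiagonal entries in the first $q$ columns contribute at most $(s/q)^2\min(j,q)$ to $\E|\delta_j|^2$. For $j>q$, its last $s$ entries contribute $s$. For $j\le q$, use $\E\beta_j=1-s/d_j$ and $\var\beta_j\le2s/d_j^2$. The diagonal entry contributes
\[
d_j\E(1-b\beta_j^{1/2})^2\le d_j\E(1-b^2\beta_j)^2\le\frac{s^2(j-1)^2}{q^2d_j}+\frac{8s}{d_j}.
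\]
Summing these contributions,
\[
\sum_j j^{-2}\E|\delta_j|^2\le C\{(s/p)^2\log p+s/p\}\le Cs/p .
\]
The rows $\delta_j$ are independent and their means have disjoint supports, so $\E\langle\delta_j,\delta_k\rangle=0$ for $j\ne k$. Row $t$ of the matrix in the lemma therefore has mean squared norm $\sum_j\sigma_j^2\wt\phi_j(t)^2\E|\delta_j|^2\le Csn/p$. The independent rotation $O_1$ divides this equally among the $p$ entries.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(ii)]
Here $1\le s\le p/\log n$ and $sn/p^2\le n^{2\tau}$. Take $q,b,O$ as in Lemma \ref{couple}. Let $\xi_t$ be independent $N(0,I_q)$, and let $u_t$ be independent anchored noise of dimension $s$. The first model has rank zero, $B=I$ and
\[
e_t=O\begin{pmatrix}b\,\xi_t\\ u_t-u_{t-1}\end{pmatrix}.
\]
The matrix $O$ is part of the randomness of this process. Its spectral density is therefore $(2\pi)^{-1}\{1+(s/p)|1-e^{\mathrm i\lambda}|^2\}I_p$. The anchored noise adds variance $2s/p$ to each coordinate of a partial sum, so Lemma \ref{couple} gives \eqref{GA}.

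The second model has rank $s$, $B=bI_q$, $e_t=\xi_t$ and independent $N(0,I_s)$ errors. Given $u_0=0$, the two laws of $Y$ under the Haar prior coincide. Apply (R1) with $w=1$.

For the space, take the trends of the first model in dimension $p-s$, and independent $N(0,I_s)$ errors. Apply (R2) with $w=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\theta=1/p$ and $B=I$. Independently over $i$, component $i$ is \emph{frozen} with probability $\theta$, in which case $e_t^i=u_t^i-u_{t-1}^i$ for anchored noise $u^i$. Otherwise $e_t^i=(1-\theta)^{-1/2}\xi_t^i$, with $\xi_t^i$ independent $N(0,1)$. Each component is $I(0)$ with long-run variance one.

To verify \eqref{GA}, we match frozen components with Gaussian walks that stay small. Let $\gamma=N(0,I_n)$ and $\mathcal F=\{\nu:\max_t(S\nu)_t^2\le Cn/\log p\}$. Brownian motion satisfies $P(\sup_{[0,1]}|W|\le x)\ge ce^{-\pi^2/(8x^2)}$, so $\gamma(\mathcal F)\ge p^{-1/2}$ for a suitable $C$ and large $p$. Hence $\gamma=\theta\gamma(\cdot\mid\mathcal F)+(1-\theta)\gamma'$ for a probability law $\gamma'$ with
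\[
\chi^2(\gamma'\|\gamma)=\frac{\theta^2}{(1-\theta)^2}\Big\{\frac1{\gamma(\mathcal F)}-1\Big\}\le4p^{-3/2}.
\]
If $i$ is frozen, draw $\nu^i$ from $\gamma(\cdot\mid\mathcal F)$. Otherwise draw it from $\gamma'$, coupled with $\xi^i$ by (F3). Then $\nu^i\sim\gamma$. Since $(Sv)_t^2\le n|v|^2$, the left side of \eqref{GA} is at most
\[
C\{\theta(1+n/\log p)+np^{-3/2}+n\theta^2\}\le\frac{Cn}{p\log p}\le Cn^{2\tau}.
\]

The first model has $p$ such components and rank zero. The second has $p-1$ such components and one independent Gaussian white noise error of variance one. In the first, condition on exactly one component being frozen, with $u_0^i=0$. In the second, condition on none being frozen. Both events have probability tending to $1/e$, and the conditional laws of $Y$ coincide. Apply (R1).

For the space, apply (R2) to the second model, given that exactly one component is frozen and has $u_0^i=0$.
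\end{proof}

\subsection{Proofs of Theorems \ref{t4} and \ref{t5}(ii)}\label{smooth}

We use the following trends, with $B=I$ and parameters $1\le L<n$ and $\theta\le1/2$. Let $G$ be standard Gaussian. Independently of $G$ and of each other, the columns are declared \emph{smooth} with probability $\theta$. Put
\[
Z_{ji}=\begin{cases}G_{ji},&j\le L,\\ 0,&j>L\text{ and $i$ smooth},\\ (1-\theta)^{-1/2}G_{ji},&j>L\text{ and $i$ not smooth}.\end{cases}
\]
Set $e^i=\Psi Z_i$ and $\nu^i=\Psi G_i$, or use $\wt\Psi$ in both. Outside $1\le t\le n$, extend $e^i$ by independent $N(0,1)$ variables.

Since $\E Z_iZ_i'=I$, the $e^i$ are independent white noises of variance one. For either basis, $\sum_{j>L}(S\psi_j)(t)^2\le Cn/L$. The left side of \eqref{GA} is therefore at most $C\theta n/L$, and \eqref{GA} holds if
\begin{equation}\label{budget}
\theta\le Ln^{2\tau-1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t4}(i)]
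Take $A=I$, $p-1$ trends built with $\Psi$, and an independent $N(0,I_n)$ error vector $u$. Choose $L=\lceil p^{1/2}n^{-\tau}\rceil$ and $\theta=Ln^{2\tau-1}$. The assumptions give
\[
L\to\infty,\qquad nL/p^2\to0,\qquad\theta\to0,\qquad\theta p\to\infty .
\]
W.h.p.\ some column $i$ is smooth and the set $I$ of nonsmooth columns has $|I|\ge p/2$. Condition on such a pattern.

Let $k=\lfloor p/4\rfloor$, so that $k\ge L$ for large $n$. Let $\beta$ be the shortest solution of $Z_I^{[k]}\beta=Z_i^{[k]}$. By (F1), $|\beta|^2=O_p(L/p)$. The centred version of $X_i-X_I\beta$ is orthogonal to $\phi_1,\dots,\phi_k$, and the later rows of $Z$ are independent of $\beta$. Its conditional mean squared norm is thus at most $2|\beta|^2\sum_{k<j<n}s_j^2\le C|\beta|^2n^2/p$. So the residual $w$ from regressing column $i$ of $X_c$ on the other columns satisfies
\begin{equation}\label{resid}
|w|^2/n=O_p(nL/p^2).
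\end{equation}
In particular $|w|^2=o_p(n)$.

Changing the sign of row $j<n$ of $Z$ preserves its law. It changes the sign of $\phi_j'w$ and leaves the other coefficients of $w$ fixed. Given the absolute values of these coefficients, $w_t$ therefore has mean square $\sum_j\phi_j(t)^2(\phi_j'w)^2\le2|w|^2/n$. Hence $w_t=o_p(1)$ for each fixed $t$.

Write $w=Y_ca$, where $a_i=1$ and $a_p=0$. With $N$ as before, $n\wh\Sigma_j'a$ consists of the two blocks
\[
X_c'w-(X_c-N^jX_c)'w\qquad\text{and}\qquad(N^ju_c)'w .
\]
We show that each term has norm $o_p(n)$. First, $|X_c'w|=|w|^2$ and $|(N^ju_c)'w|\le|u||w|$. Next, the first $j$ rows of $X_c-N^jX_c$ have norm $O_p(\sqrt{np})$ and are multiplied by $w_t=o_p(1)$. The other rows are sums of $j$ increments, and they form a matrix of norm at most $j\|Z\|=O_p(\sqrt n)$.

Thus $a'\wh Wa=o_p(1)$ with $|a|\ge1$. The unit eigenvector $\wh a$ for the smallest eigenvalue of $\wh W$ then has $\wh a'\wh\Sigma_0\wh a\le(\wh a'\wh W\wh a)^{1/2}=o_p(1)$. On the other hand, $n\,\wh a'\wh\Sigma_0\wh a$ is at least $\wh a_p^2$ times the squared distance from $u$ to the span of the constant vector and the columns of $X$. Given $X$, this squared distance is chi-squared with at least $n-p$ degrees of freedom. So $\wh a_p=o_p(1)$, and $D(\wh A_2)^2=1-\wh a_p^2\to1$ in probability.
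\end{proof}

For Remark \ref{r1}, take $\theta=1/p$ and $L=\lceil n^{1-2\tau}/p\rceil=o(p)$. A smooth column exists with probability tending to $1-1/e$. On that event the derivation of \eqref{resid} is unchanged, and $\wh\lambda\le|w|^2/n=O_p(\lambda_n)$.

It remains to show that a system with one smooth trend can be rewritten as a cointegrated system. The last step of the next proof is a second-moment calculation of the kind used for spiked covariance matrices; compare Onatski, Moreira and Hallin (2013).

\begin{lemma}\label{hide}
Let $q\le n$, $L\to\infty$ and $nL/q^2\to0$. Let $a$ be uniform on the unit sphere of $\mathbb R^q$. Given $a$, let the rows $\zeta_j$ of an $n\times q$ matrix $\mathcal Z$ be independent, $N(0,I)$ for $j\le L$ and $N(0,I-aa')$ for $j>L$. Then $\mathcal Z=(\wt Z,w)R'$, where
\begin{itemize}
\item[(a)] $R$ is Haar and independent of $(\wt Z,w)$, and $(\wt Z,-w)$ has the law of $(\wt Z,w)$;
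\item[(b)] $\E ww'$ is diagonal, with entries zero for $j\le q/2$ and at most $2L/q$ otherwise;
\item[(c)] the total variation distance between the laws of $\wt Z$ and of an $n\times(q-1)$ standard Gaussian matrix tends to zero.
\end{itemize}
\end{lemma}

\begin{proof}
Put $k=\lfloor q/2\rfloor$, and note that $L=o(q)$. Let $\mathcal V_0$ be the orthogonal complement of $\zeta_1,\dots,\zeta_k$, and let $v$ be the normalized projection of $a$ on $\mathcal V_0$. Take $R=(R_1,\pm v)$, where $R_1$ is a uniformly random orthonormal basis of $v^\perp$ and the sign is fair and independent. Put $(\wt Z,w)=\mathcal ZR$. For any fixed orthogonal $O$, the pair $(\mathcal ZO',OR)$ has the law of $(\mathcal Z,R)$ and the same product. Together with the random sign, this proves (a).

The orthogonal complement of $\zeta_{L+1},\dots,\zeta_k$ is an orthogonal sum $\mathcal V\oplus\mathcal V_0$ with $\dim\mathcal V=L$. Given $\zeta_1,\dots,\zeta_k$, the vector $a$ is uniform on the unit sphere of this sum. This follows from rotation invariance, because the first $L$ rows are independent of $a$ and of the other rows. So, given $\zeta_1,\dots,\zeta_k$ and $R$, the vector $b=R_1'a$ is spherically symmetric in the $L$-dimensional space $R_1'\mathcal V$, and
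\[
|b|^2=1-(v'a)^2\sim\mathrm{Beta}\{L/2,(q-k)/2\}.
\]
In particular $\E|b|^2\le2L/q$, and Chebyshev's inequality gives $P(|b|^2>4L/q)\le2/L$. Given also $a$, the entries $w_j$ with $j>k$ are independent $N(0,|b|^2)$, and the rows of $\wt Z$ with $j>k$ are independent $N(0,I-bb')$. Since $w_j=0$ for $j\le k$, (b) follows.

For (c), consider first the initial $k$ rows of $\wt Z$. Their law is invariant under right rotations, and their Gram matrix is that of $\zeta_1,\dots,\zeta_k$. Orthogonalize these vectors, taking $\zeta_1,\dots,\zeta_L$ last. The triangular factor has independent entries distributed as in (F4) for dimension $q-1$, except that $L$ diagonal entries are $\chi_{d+1}$ in place of $\chi_d$, with $d\ge q/2$. The density ratio of $\chi_{d+1}$ to $\chi_d$ is $x/\E\chi_d$. Its second moment is $d/(\E\chi_d)^2\le d/(d-1)$. These rows therefore have chi-squared divergence at most $(1+C/q)^L-1\to0$ from the standard Gaussian law.

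For the other $n-k$ rows, condition on $\zeta_1,\dots,\zeta_k$ and $R$. Condition also on $|b|^2\le4L/q$, at a cost of at most $2/L$ in total variation. Let $b^*$ be an independent copy of $b$. Gaussian integration shows that the second moment of the likelihood ratio against the standard Gaussian law is
\[
\E\{1-(b'b^*)^2\}^{-(n-k)/2}\le\E\exp\{n(b'b^*)^2\}\le(1-32nL/q^2)^{-1/2}\to1 .
\]
The last inequality holds because, for $\xi$ uniform on the unit sphere of $\mathbb R^L$, the moments of $L\xi_1^2$ are at most those of $\chi_1^2$. The bound is uniform in the conditioning variables, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorems \ref{t4}(ii) and \ref{t5}(ii)]
Let $q=o(n)$ and $L$ satisfy the assumptions of Lemma \ref{hide}, and suppose that \eqref{budget} holds with $\theta=1/q$. We construct two models of dimension $q$, using the basis $\wt\Psi$. Put $\Lambda=\diag\{I_L,(1-\theta)^{-1/2}I_{n-L}\}$.

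The first model has $q$ trends and rank zero. Given that exactly one column is smooth, $Y$ has the law of $S\wt\Psi\Lambda\mathcal Z$ under the Haar prior.

For the second model, use (c) to construct, from $\wt Z$ and independent randomness, a standard Gaussian matrix $G$ that equals $\wt Z$ w.h.p. Build $q-1$ trends from $G$ with new smoothness indicators. They satisfy IN. The cointegrating error will equal $u^0=S\wt\Psi\Lambda w$ w.h.p. By (a), $u^0$ has mean zero and is uncorrelated with the trends.

We must make this error weakly stationary. Put $\delta=q/n$. Let $\Gamma$ be the $n\times n$ covariance matrix of a stationary AR(1) process with coefficient $1-\delta$ and unit innovation variance. Then
\[
x'\Gamma^{-1}x\le x_1^2+\sum_{t\ge2}(x_t-x_{t-1}+\delta x_{t-1})^2\le2x'\{(SS')^{-1}+\delta^2I\}x .
\]
Since $\sigma_j^{-2}\ge c\delta^2$ for $j>q/2$, (b) gives
\[
\E u^0u^{0\prime}\le\frac{4L}q\sum_{j>q/2}\sigma_j^2\wt\phi_j\wt\phi_j'
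\le\frac{CL}q\{(SS')^{-1}+\delta^2I\}^{-1}\le\frac{2CL}q\,\Gamma=:\Gamma^* .
\]
Set $u=u^0+\sqrt n\,\beta g$, where $\beta\sim\mathrm{Bernoulli}(1/n)$ and $g\sim N(0,\Gamma^*-\E u^0u^{0\prime})$ are independent of each other and of everything else. Then $u=u^0$ w.h.p., and $\E uu'=\Gamma^*$. Extend $u$ forwards and backwards by the AR(1) recursion with new Gaussian innovations. The resulting process is $I(0)$ and uncorrelated with $e_t$, and
\begin{equation}\label{mem}
\var(u_t)\le CnL/q^2\to0,\qquad \frac1n\sum_{s,t\le n}|\E u_su_t|\le Cn^2L/q^3 .
\end{equation}
The first bound implies GA(ii).

Given that no column is smooth in the second model, $Y$ equals $S\wt\Psi\Lambda(\wt Z,w)A'$ w.h.p. By (a), this matrix has the law of $S\wt\Psi\Lambda\mathcal Z$. Both conditioning events have probability tending to $1/e$, so (R1) applies. It remains to choose the parameters so that GA(iii) holds.

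For Theorem \ref{t5}(ii), take $q=p$ and $L=\lceil n^{1/4-\tau}\rceil$. Then \eqref{budget} holds, $nL/q^2\le2n^{\tau-1/4}\to0$, and $n^2L/q^3\le2n^{2\tau}$.

For Theorem \ref{t4}(ii), take $L=\lceil p^{1/2}n^{-\tau}\rceil$ and $q=p-r_0$, where $r_0=\lceil n/p\rceil=o(p)$. As in part (i), $L\to\infty$, $nL/q^2\to0$, and \eqref{budget} holds for large $n$. Append $r_0$ independent standard Gaussian white noises to both models as further cointegrating errors. In the second model, rotate the $r_0+1$ errors so that $u$ has weight $(r_0+1)^{-1/2}$ in each coordinate. The Haar prior absorbs this rotation. By \eqref{mem}, the sum in GA(iii) is now at most
\[
n\{1+Cn^2L/(q^3r_0)\}=O(n).
\]
Finally, GA(ii) still holds. The sample autocovariances of the Gaussian block converge in operator norm because $r_0=o(n)$, and the terms involving $u$ vanish because $|u|^2=o_p(n)$.
\end{proof}

\section*{References}

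\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bykhovskaya, A. and Gorin, V. (2022). Cointegration in large VARs. \emph{Annals of Statistics} {\bf 50}, 1593--1617.
\item Chen, W. W. and Hurvich, C. M. (2006). Semiparametric estimation of fractional cointegrating subspaces. \emph{Annals of Statistics} {\bf 34}, 2939--2979.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.
\item Gao, Z. and Tsay, R. S. (2021). Modeling high-dimensional unit-root time series. \emph{International Journal of Forecasting} {\bf 37}. arXiv:2005.03496.
\item Mei, Z. and Shi, Z. (2024). On LASSO for high dimensional predictive regression. \emph{Journal of Econometrics} {\bf 242}. arXiv:2212.07052.
\item M\"uller, U. K. (2008). The impossibility of consistent discrimination between I(0) and I(1) processes. \emph{Econometric Theory} {\bf 24}, 616--630.
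\item M\"uller, U. K. and Watson, M. W. (2008). Testing models of low-frequency variability. \emph{Econometrica} {\bf 76}, 979--1016.
\item Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Annals of Statistics} {\bf 41}, 1204--1231.
\item Onatski, A. and Wang, C. (2018). Alternative asymptotics for cointegration tests in large VARs. \emph{Econometrica} {\bf 86}, 1465--1478.
\item Smeekes, S. and Wijler, E. (2021). An automated approach towards sparse single-equation cointegration modelling. \emph{Journal of Econometrics} {\bf 221}, 247--276.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis} {\bf 6}, 587--600.
\item Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning} {\bf 8}, 1--230.
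\item Zhang, R., Robinson, P. and Yao, Q. (2019). Identifying cointegration by eigenanalysis. \emph{Journal of the American Statistical Association} {\bf 114}, 916--927.
\end{list}

\end{document}
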